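# The Continuous Time Inventory Routing Problem with Out-and-Back Routes is PSPACE-Complete for One Vehicle and Ten Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB), vehicles make direct deliveries over a finite horizon to customers that consume product at constant rates. The problem is strongly NP-hard, but the known proof needs many customers. We ask whether the problem becomes easy when the number of customers is fixed, as bin packing and pinwheel scheduling do when the number of item types or tasks is fixed. It does not. With data written in binary, deciding feasibility is PSPACE-complete for one vehicle and ten customers, even if only one storage capacity can ever bind. If none can bind, the one-vehicle problem is polynomial for every fixed number of customers. For some larger constant number of customers, the one-vehicle problem remains PSPACE-complete when no customer can store more than four vehicle loads. The hard instances require exponentially many visits. This is to be expected, since we also give a pseudo-polynomial algorithm for fixed numbers of customers and vehicles.

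## 1 Introduction

Many scheduling and packing problems are hard only because they involve many different jobs. Once the number of job types is fixed, they can be solved in polynomial time, even if each job must be repeated a huge number of times. Knowing whether a problem has this property helps in designing exact algorithms, because it indicates whether a long horizon can be summarized by a small model.

We study this issue for the Continuous Time Inventory Routing Problem with Out-and-Back Routes (CIRP-OB) of Lagos et al. (2022). The problem is motivated by the distribution of liquefied gases, where a supplier must keep its customers' tanks from running dry. Lagos et al. prove that it is strongly NP-hard and solve it with a Dynamic Discretization Discovery (DDD) algorithm. Both their proof and their experiments point to the number of customers as a main source of difficulty. Their reduction creates one customer for each item of a 3-PARTITION instance and visits it once. Their algorithm solves 80 of 81 instances with ten customers, but only 57 of 81 with thirty.

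It is therefore natural to ask whether the CIRP-OB is tractable when the number of customers is fixed. An instance is then a list of numbers of constant length, with no routing decisions and with demand that never changes. We show that the answer is no, unless P = PSPACE. With all data written in binary, we

- prove that feasibility is PSPACE-complete for one vehicle and ten customers, nine of which can store their consumption over the entire horizon (Theorem 1);
- show that the tenth storage capacity is essential: if every customer can store its entire consumption, the one-vehicle problem is polynomial for any fixed number of customers (Proposition 2);
- prove that large tanks are not essential: for one vehicle and some larger constant number of customers, feasibility is PSPACE-complete even if every storage capacity is at most four vehicle loads (Theorem 2); and
- deduce that, under standard complexity assumptions, the ten-customer problem has no compact mixed integer formulation, and that no polynomial-time lower bound model can always certify infeasibility from a short list of time points (Corollary 1).

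These are worst-case results about plans with exponentially many visits. For fixed numbers of customers and vehicles the problem is pseudo-polynomial (Proposition 1), so they do not conflict with the good performance of DDD on short horizons.

Section 2 reviews related work, and Section 3 defines the problem and gives the algorithmic results. Section 4 relates the CIRP-OB to a bin packing problem with due dates. Section 5 presents a simple integer map whose orbits are hard to predict, and Section 6 simulates this map with ten customers. Section 7 treats small storage capacities, and Section 8 lists open questions.

## 2 Literature Review

Continuous time inventory routing goes back to Bell et al. (1983). Lagos et al. (2020) show that rational optimal solutions exist, and Lagos et al. (2022) use this fact to prove that DDD (Boland et al. 2017) is exact for out-and-back routes.

Baller et al. (2020) study inventory routing when routing is easy and relate it to pinwheel scheduling (Holte et al. 1989), in which unit-length tasks must recur within given deadlines. Pinwheel scheduling was recently shown to be NP-hard (Kleinberg and Mishra 2026) and then PSPACE-complete (Fotakis et al. 2026). Ho and Ouaknine (2015) had proved PSPACE-completeness for a single vehicle that revisits targets in a metric space. These are the hardness results closest to ours. All of them use a number of tasks that grows with the input.

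For a fixed number of tasks, the related results we know of are positive. Pinwheel scheduling is fixed-parameter tractable in the number of tasks (Gąsieniec et al. 2022). Preemptive scheduling of a fixed number of periodic tasks on one processor is polynomial (Baruah et al. 1990). Bin packing with a fixed number of item types is polynomial (Goemans and Rothvoss 2020) and even fixed-parameter tractable (Koana and Kumabe 2026). Goemans and Rothvoss also handle scheduling problems in which all jobs of a type share one deadline. In the CIRP-OB, the deadlines of successive loads for a customer form an arithmetic progression, and we show that this changes the complexity.

Hardness with a constant number of variables and inequalities is known for Presburger arithmetic with quantifier alternation (Nguyen and Pak 2017). Iterating maps on one integer is hard for polynomial space when the number of rules is part of the input (Finkel et al. 2013, Eppstein 2023). Our map has a fixed form. Its analysis uses a threshold recurrence of the kind introduced by Caianiello (1961), together with the standard device of separating signals by Sidon sets. We also use the aggregation of integer equations (Glover and Woolsey 1972). Section 7 borrows from Alur et al. (1993) the idea of storing a counter as the offset between periodic events.

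## 3 The CIRP-OB with Few Customers

There are $n$ customers and a horizon $[0,H]$. Customer $i$ has usage rate $u_i>0$, storage capacity $C_i>0$ and initial inventory $0\le I_i^0\le C_i$. Its one-way travel time and cost are $\tau_i>0$ and $c_i>0$. Each of $m$ vehicles of capacity $Q$ starts and ends at the depot, and each trip visits one customer. Loading and delivery are instantaneous. A vehicle may wait at the depot or at a customer, and it may deliver several times during a visit. Two vehicles may not be at the same customer at the same time.

A plan is *feasible* if the inventory of each customer $i$ stays in $[0,C_i]$ throughout the horizon. Every feasible plan makes at least
$$\eta_i=\max\left\{0,\left\lceil \frac{Hu_i-I_i^0}{Q}\right\rceil\right\}$$
trips to customer $i$. All data are rational and written in binary. The following two propositions are proved in Appendix A.

**Proposition 1.** *If $m$ is bounded by a polynomial in the input length, deciding whether a feasible plan of at most a given cost exists is in PSPACE. If $n$ and $m$ are fixed and the data are integer, the minimum cost can be computed in pseudo-polynomial time.*

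**Proposition 2.** *If $m=1$, $n$ is fixed and $C_i\ge Hu_i$ for all $i$, then feasibility and the minimum cost can be determined in polynomial time.*

## 4 Bin Packing with Due Dates (BPD)

Both hardness proofs pass through the following problem. Bins are filled in sequence, and $N_i(t)$ counts the items of type $i$ in the first $t$ bins.

**Definition 1.** A *BPD instance* has $d$ item types with positive integer sizes $\ell_i$, a positive integer bin size $L$, and $T$ bins. Type $i$ has a rational rate $R_i>0$ and a rational offset $b_i\ge0$. The totals $\eta_i=\lceil R_iT-b_i\rceil$ must be non-negative and satisfy $\ell\cdot\eta=TL$. A *packing* is a sequence $0=N(0)\le N(1)\le\dots\le N(T)$ in $\mathbb Z^d$ with
$$\ell\cdot N(t)=tL,\qquad N_i(t)\ge R_it-b_i\qquad\text{for all } t \text{ and } i.$$

We call the inequalities the *due dates*. Every packing has $N(T)=\eta$.

### 4.1 From Packings to Delivery Plans

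Given a BPD instance, let $\Delta$ be a common denominator of the rates and offsets, and set
$$\epsilon=\frac1{2\Delta},\qquad P=2\Delta TL\left(1+\lceil\max_iR_i\rceil\right).$$
Then $P>2L$ and $R_iTL/P<\epsilon$ for all $i$. The *associated CIRP-OB instance* has $m=1$, $Q=1$, $H=TP$, and $d+1$ customers:

- For each type $i$ there is a customer with $2\tau_i=\ell_i$, $u_i=R_i/P$ and $I_i^0=b_i+\epsilon$. Its capacity $C_i$ is chosen later.
- There is a *clock* customer with $2\tau=P-L$, $u=1/P$, $C=1$ and $I^0=(P+L)/(2P)$.

Since $\epsilon<1/\Delta$, the two definitions of $\eta_i$ agree. The clock needs at least $T$ trips.

**Lemma 1.** *(a) In any feasible plan, the $t$th trip to the clock occupies $[(t-1)P+L,\,tP]$. The numbers $N_i(t)$ of trips to $i$ made by time $tP$ form a packing.*

*(b) Given a packing, make the trips of bin $t$ during $[(t-1)P,\,(t-1)P+L]$ in any order, and follow them by a trip to the clock. If all loads are full, no customer runs out and the clock's capacity is respected. The inventory of $i$ never exceeds $\epsilon+\max_{1\le t\le T}\{N_i(t)+b_i-R_i(t-1)\}$.*

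*Proof.* (a) The required trips take time $\ell\cdot\eta+T(P-L)=H$. Hence the plan makes exactly these trips and never waits.

Let $\lambda_t$ be the time between the end of clock trip $t-1$ (time 0 if $t=1$) and the start of clock trip $t$. The clock's initial inventory gives $\lambda_1\le L$. Its full tank lasts $P$ time units, so $\lambda_t\le L$ for $t>1$ as well.

Let $N_i(t)$ count the trips to $i$ made before clock trip $t$ ends. That trip ends no earlier than $t(P-L)\ge tP-TL$. The inventory of $i$ is non-negative at that moment, so
$$N_i(t)\ \ge\ R_it-b_i-\epsilon-R_iTL/P\ >\ R_it-b_i-1/\Delta .$$
Both $N_i(t)$ and $R_it-b_i$ are multiples of $1/\Delta$, so the due dates hold. In particular $N(T)=\eta$, which gives $\lambda_1+\dots+\lambda_T=TL$. Therefore every $\lambda_t$ equals $L$.

(b) The clock is empty at each visit and receives one unit. After bin $t\ge0$, customer $i$ is supplied until time
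$$(b_i+\epsilon+N_i(t))P/R_i\ \ge\ tP+\epsilon P/R_i\ \ge\ tP+L.$$
This covers the next bin, or the rest of the horizon if $t=T$. During $[(t-1)P,tP]$, the customer's total supply is at most $b_i+\epsilon+N_i(t)$ and its consumption is at least $R_i(t-1)$. □

### 4.2 Imposing Linear Equations

The sizes can be chosen so that the single equation $\ell\cdot N=Lt$ enforces an entire linear system.

**Lemma 2.** *Let homogeneous integer linear equations in $(N,t)\in\mathbb R^d\times\mathbb R$ be given, the first of which reads $a\cdot N=a_0t$ with all coefficients positive. Let $U$ be a positive integer. We can compute in polynomial time positive integers $\ell_1,\dots,\ell_d,L$ such that:*

- *every solution of the system satisfies $\ell\cdot N=Lt$; and*
- *every integer vector with entries in $[0,U]$ that satisfies $\ell\cdot N=Lt$ solves the system.*

*Proof.* Let $\alpha$ be the largest absolute value of a coefficient, and let $\Gamma=(d+1)\alpha U+1$. Add the equations with weights $\Gamma^k,\dots,\Gamma,1$, giving the largest weight to the first. Since $\Gamma>\alpha$, the first equation determines the signs of the resulting coefficients.

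At an integer vector with entries in $[0,U]$, every residual is an integer smaller than $\Gamma$ in absolute value. If the weighted sum vanishes, the last residual is divisible by $\Gamma$ and hence zero. Dividing by $\Gamma$ and repeating shows that all residuals are zero. □

## 5 An Integer Orbit Problem

With a fixed number of customers, a whole computation must be encoded in a few numbers. We use the map
$$\Phi(w)=\big((10w)\bmod\mu\big)\bmod h,$$
where $\mu$ is a power of ten, $0<h<\mu$, and $\gcd(h,10)=1$.

**Proposition 3.** *Given $\mu$, $h$ and an integer $0\le w^*<h$, it is PSPACE-hard to decide whether the orbit of $w^*$ under $\Phi$ reaches 0.*

*Sketch of Proof.* The decimal digits of $w$ count pulses scheduled for future times, and multiplication by ten advances time. When the leading digit is 3, reduction modulo $h$ clears it and schedules new pulses. A suitable pattern of delays makes this process simulate a Turing machine. The complete proof is in Appendix A. □

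The orbit stays in $\{0,\dots,h-1\}$ and 0 is a fixed point. Thus reaching 0 is equivalent to $\Phi^{h-1}(w^*)=0$, and also to $\Phi^h(w^*)=0$.

We next express the iteration by linear conditions in the plane. Choose $0\le j<\mu$ with $1+hj\equiv10\pmod\mu$. For $z=(w,y)$, define the linear forms
$$w(z)=w,\qquad x(z)=w+hy,\qquad g(z)=y-jw,\qquad f(z)=x(z)+\mu y .$$
Let $T=3h-1$ and $z^*=(w^*,jw^*)$.

**Definition 2.** A sequence $z_0,\dots,z_T$ in $\mathbb Z^2$ is *admissible* if $z_0=0$, $z_T=z^*$, and the following holds for $t=1,\dots,T$.

| $t\bmod3$ | Form with equal values at $z_{t-1}$ and $z_t$ | Condition on $z_t$ |
|---|---|---|
| 1 | $x$ | $0\le x(z_t)<\mu$ |
| 2 | $f$ | $g(z_t)=0$ |
| 0 | $w$ | $0\le w(z_t)<h$ |

**Lemma 3.** *An admissible sequence exists if and only if the orbit of $w^*$ reaches 0. The four forms are at most $4\mu^4$ in absolute value at $z^*$ and at every point of an admissible sequence.*

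*Proof.* Replace $z_0=0$ by the weaker requirement $0\le w(z_0)<h$, and read the sequence backwards. Suppose $t\equiv2\pmod 3$ and $z_t=(w,jw)$ with $0\le w<h$. Then $x(z_t)=(1+hj)w\equiv10w\pmod\mu$.

1. Keeping $f$ fixed changes $x$ by an arbitrary multiple of $\mu$. So $z_{t-1}$ exists, is unique, and has $x(z_{t-1})=10w\bmod\mu$.
2. Keeping $x$ fixed changes $w$ by an arbitrary multiple of $h$. So $z_{t-2}$ exists, is unique, and has $w(z_{t-2})=\Phi(w)$.
3. If $t>2$, the remaining conditions give $z_{t-3}=(\Phi(w),j\Phi(w))$.

There is thus exactly one such sequence, and $w(z_0)=\Phi^h(w^*)$. If $z_0=0$, the orbit reaches 0. Conversely, if the orbit reaches 0, then $\Phi^{h-1}(w^*)=0$, so $z_2=z_1=z_0=0$.

At $z_t$ we have $0\le y<\mu^2$ and $0\le x<\mu^3$. Hence $0\le y<2\mu^2$ and $|w|<2\mu^3$ at $z_{t-1}$. At $z_{t-2}$ both coordinates lie in $[0,\mu)$. The absolute values of the coefficients of each form sum to at most $2\mu$, which gives the bound. □

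## 6 Ten Customers

We construct a BPD instance whose packings are the admissible sequences. Each of the four forms is represented by a pair of item types, $X^\pm$, $G^\pm$, $W^\pm$ or $F^\pm$. One type counts the form with a plus sign and the other with a minus sign. Item counts cannot decrease, so a bin with no room for a pair keeps its form fixed. When the due dates of a pair are nearly tight, they confine its form to an interval. A ninth type $E$, with a single item, fills the last bin.

### 6.1 The Contents of the Bins

Let $\Lambda=10\mu^4$. For $\theta\in\mathbb R^3$ and $z\in\mathbb R^2$, define $M(\theta,z)\in\mathbb R^8$ by
$$\begin{aligned}
M_{X^\pm}&=3\Lambda(\theta_2+\theta_3)\pm x(z), & M_{F^+}&=6\Lambda(\theta_1+\theta_3)+\theta_1+f(z),\\
M_{G^\pm}&=\Lambda(4\theta_1+\theta_2+4\theta_3)\pm g(z), & M_{F^-}&=6\Lambda(\theta_1+\theta_3)+\theta_3-f(z),\\
M_{W^\pm}&=3\Lambda(\theta_1+\theta_2)\pm w(z).
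\end{aligned}\tag{1}$$
We write $t=\theta_1+\theta_2+\theta_3$. The intended meaning of $\theta_k$ is the number of bins so far whose index is congruent to $k$ modulo 3.

**Lemma 4.** *If $M(\theta,z)$ and $t$ are integer, then so are $\theta$ and $z$.*

*Proof.* The sums of the pairs $X^\pm$, $G^\pm$ and $W^\pm$ are
$$S_X=6\Lambda(t-\theta_1),\qquad S_G=8\Lambda t-6\Lambda\theta_2,\qquad S_W=6\Lambda(t-\theta_3),$$
so each $6\Lambda\theta_k$ is integer. The differences within the pairs $W^\pm$ and $G^\pm$ show that $2w$ and $2g$ are integer. Hence $2z$ and $2f$ are integer.

The entries $F^\pm$ show that $\theta_1+f$ and $\theta_3-f$ are integer. Therefore $2\theta$ is integer, and since $\Lambda$ is even, so is $\Lambda\theta$. The entries $W^+$ and $G^+$ now show that $w$ and $g$ are integer. It follows that $z$, $f$ and finally $\theta$ are integer. □

The vectors $(M(\theta,z),t)$ form a subspace $\mathcal S$ of $\mathbb R^9$, for which Gaussian elimination gives integer equations. The sum of the pair $F^\pm$ is $S_F=(12\Lambda+1)(t-\theta_2)$. Consequently
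$$(12\Lambda+2)(S_X+S_W)+S_G+6\Lambda S_F$$
is a positive constant times $t$. We place this equation first, so that Lemma 2 applies to $\mathcal S$.

### 6.2 Due Dates and Sizes

Six of the types receive the rates and offsets below. The last column is the *slack* $M_i-(R_it-b_i)$, written in terms of
$$\sigma=(t+2-3\theta_1,\ \ t+1-3\theta_2,\ \ t-3\theta_3).$$

| Type | $R_i$ | $b_i$ | Slack |
|---|---|---|---|
| $X^+$ | $2\Lambda$ | $2\Lambda$ | $\Lambda\sigma_1+x$ |
| $X^-$ | $2\Lambda$ | $2\Lambda+\mu-1$ | $\Lambda\sigma_1+\mu-1-x$ |
| $G^\pm$ | $3\Lambda$ | $\Lambda$ | $\Lambda\sigma_2\pm g$ |
| $W^+$ | $2\Lambda$ | $0$ | $\Lambda\sigma_3+w$ |
| $W^-$ | $2\Lambda$ | $h-1$ | $\Lambda\sigma_3+h-1-w$ |

Let $\bar\theta(t)=(\lfloor(t+2)/3\rfloor,\lfloor(t+1)/3\rfloor,\lfloor t/3\rfloor)$, whose entries sum to $t$. At $\theta=\bar\theta(t)$,
$$\sigma=(0,2,1),\quad(1,0,2),\quad(2,1,0)\qquad\text{for } t\equiv1,\ 2,\ 0\pmod 3,\text{ respectively.}\tag{2}$$

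Let $M^*=M(\bar\theta(T),z^*)$. For the remaining three types, set $\eta_{F^\pm}=M^*_{F^\pm}>0$ and $\eta_E=1$, with $R_i=\eta_i$ and $b_i=(T-1)\eta_i$. Their due dates impose nothing before the last bin.

On the eight paired types, put $s^*=M^*-\eta$. This vector is zero on $F^\pm$. On the six tabulated types it is the slack at $\sigma=(1,0,2)$ and $z=z^*$. Thus $s^*\ge0$ and $s^*\neq0$.

Apply Lemma 2 to $\mathcal S$, with $U$ the largest of $T$ and the entries of $M^*$. This gives $L$ and the vector $\ell$ of the first eight sizes. Set $\ell_E=\ell\cdot s^*>0$. The total size of all items is then $\ell\cdot M^*=TL$, as Definition 1 requires. The construction takes polynomial time.

**Proposition 4.** *This instance has a packing if and only if an admissible sequence exists. Consequently, BPD is PSPACE-complete with nine item types.*

*Proof.* Suppose a packing is given. Let $N(t)$ denote its eight paired coordinates and let $e(t)\in\{0,1\}$ be its count of type $E$. The vector $N(t)+e(t)s^*$ lies between 0 and $M^*$ and has size $tL$. By Lemmas 2 and 4,
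$$N(t)+e(t)s^*=M(\theta^t,z_t)$$
for integer vectors $\theta^t$ and $z_t$, where the entries of $\theta^t$ sum to $t$. We may take $z_0=0$ and $z_T=z^*$.

The due dates say that each of the six slacks is at least $e(t)s_i^*$. Adding within the pairs gives
$$2\Lambda\sigma_1+\mu-1\ge e(t)(2\Lambda+\mu-1),\qquad \sigma_2\ge0,\qquad 2\Lambda\sigma_3+h-1\ge e(t)(4\Lambda+h-1).$$
Since $\sigma$ is integer and $h<\mu<2\Lambda$, we obtain $\sigma\ge e(t)(1,0,2)$. In particular $\sigma\ge0$, which means $\theta^t\le\bar\theta(t)$. These two vectors have the same sum, so they are equal. By (2), $e(t)=1$ is then possible only if $t\equiv2\pmod3$. As $e$ is non-decreasing, $e(t)=0$ for all $t<T$.

For $1\le t<T$, the pair whose entry of $\sigma$ is zero has non-negative slacks. This is exactly the condition on $z_t$ in Definition 2. Let $\mathbf e_k$ be the unit vector with $k\equiv t\pmod 3$. Then
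$$N(t)-N(t-1)=M(\mathbf e_k,\ z_t-z_{t-1})\ \ge\ 0.\tag{3}$$
By (1), this vector has the two entries $\pm x(z_t-z_{t-1})$ if $k=1$, the entries $\pm f(z_t-z_{t-1})$ if $k=2$, and the entries $\pm w(z_t-z_{t-1})$ if $k=3$. The required form is therefore unchanged. For $t=T$, equation (3) still holds on $F^\pm$, because $s^*$ vanishes there. So $f$ is unchanged in the last step as well. Since $g(z^*)=0$, the sequence is admissible.

Conversely, suppose an admissible sequence is given. For $t<T$, set $N(t)=M(\bar\theta(t),z_t)$ and $e(t)=0$, and let the counts at $T$ be $\eta$. The size equations hold by Lemma 2 and the choice of $\ell_E$. For $t<T$, the six slacks are non-negative: for one pair by Definition 2, and for the others because $\Lambda$ exceeds every form.

It remains to check that no count decreases. For $t<T$, the entries of (3) are zero on the pair whose form is unchanged, and at least $\Lambda-8\mu^4>0$ elsewhere. The last bin contains no items of types $F^\pm$. For a tabulated type $i$, it contains $R_i$ minus the slack at $T-1$, where $\sigma=(0,2,1)$. This difference is at least $\Lambda-4\mu^4-\mu>0$. We therefore have a packing.

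Hardness now follows from Proposition 3 and Lemma 3. A packing can be guessed and checked one bin at a time, so BPD is in PSPACE by Savitch's theorem (Savitch 1970). □

### 6.3 The Complexity of the CIRP-OB

**Theorem 1.** *Deciding feasibility of the CIRP-OB with one vehicle and ten customers is PSPACE-complete. This holds even if nine of the customers satisfy $C_i\ge Hu_i$ and the tenth has $C_i=Q$.*

*Proof.* Take the CIRP-OB instance associated with the BPD instance above, and set $C_i=Hu_i+2$ for the nine customers other than the clock. The bound in Lemma 1(b) is at most $\epsilon+\eta_i+b_i<R_iT+2=C_i$. By Lemma 1, the instance is feasible if and only if a packing exists. Proposition 4 gives hardness, and Proposition 1 gives membership. □

In these instances every feasible plan has the same, easily computed, numbers of visits. Hence the question answered by the Feasibility Check Model of Lagos et al. (2022), whether given numbers of visits can be scheduled, is also PSPACE-hard when these numbers are written in binary. Theorem 1 further limits what any formulation can achieve.

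**Corollary 1.** *Consider instances with one vehicle and ten customers.*

1. *Unless NP = PSPACE, no polynomial-time algorithm converts every instance into a mixed integer linear program that is feasible exactly when the instance is.*
2. *Suppose a polynomial-time rule converts an instance and a list of time points into a mixed integer linear program that is feasible whenever the instance is. Unless $\Sigma_2^p$ = PSPACE, not all infeasible instances have a list of polynomially bounded encoding length that makes this program infeasible.*

*Proof.* Feasibility of mixed integer linear programs is in NP, which gives the first claim. If the lists in the second claim existed, we could certify infeasibility by guessing a list and making one NP query. This would put a PSPACE-complete problem in $\Sigma_2^p$. □

## 7 Small Storage Capacities

The customers in Theorem 1 hold exponentially many loads, whereas those in the experiments of Lagos et al. (2022) hold fewer than two. Large tanks are not needed for hardness, because a large number can also be stored in the time at which a small tank runs out.

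**Theorem 2.** *There is a constant $n_0$ such that deciding feasibility of the CIRP-OB with one vehicle and $n_0$ customers is PSPACE-complete, even if $Q\le C_i\le4Q$ for all $i$.*

*Sketch of Proof.* Twelve customers have tanks that last $B$ bins, for a large $B$. The number of bins by which their visits run ahead of a regular schedule can only grow, and we use these advances as registers. The other customers implement a finite automaton that observes the order of the visits and forces increments. The horizon leaves no room for any other increment. The complete proof is in Appendix A. □

## 8 Discussion and Future Research

The difficulty of the CIRP-OB does not come only from having many customers. A single bounded tank divides the time of one vehicle into bins, and the inventories of nine other customers carry a computation from each bin to the next. Without that tank, the same problem is polynomial.

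We do not know the smallest number of customers for which the one-vehicle problem is hard, and the cases of two to nine customers remain open. We have made no attempt to minimize the constant in Theorem 2. Proposition 1 does not cover exponentially large fleets, for which we do not know whether the problem is in PSPACE.

Finally, our instances keep the vehicle busy at every moment. It would be interesting to know whether a small increase in vehicle speed permits a polynomial-time algorithm for a fixed number of customers.

## References

R. Alur, T. A. Henzinger, and M. Y. Vardi. Parametric real-time reasoning. In *Proceedings of STOC*, pages 592–601, 1993.

A. C. Baller, M. van Ee, M. Hoogeboom, and L. Stougie. Complexity of inventory routing problems when routing is easy. *Networks*, 75(2):113–123, 2020.

S. K. Baruah, L. E. Rosier, and R. R. Howell. Algorithms and complexity concerning the preemptive scheduling of periodic, real-time tasks on one processor. *Real-Time Systems*, 2:301–324, 1990.

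W. Bell et al. Improving the distribution of industrial gases with an on-line computerized routing and scheduling optimizer. *Interfaces*, 13(6):4–23, 1983.

N. Boland, M. Hewitt, L. Marshall, and M. Savelsbergh. The continuous-time service network design problem. *Operations Research*, 65(5):1303–1321, 2017.

E. R. Caianiello. Outline of a theory of thought-processes and thinking machines. *Journal of Theoretical Biology*, 1:204–235, 1961.

D. Eppstein. The complexity of iterated reversible computation. *TheoretiCS*, 2, 2023.

A. Finkel, S. Göller, and C. Haase. Reachability in register machines with polynomial updates. In *Proceedings of MFCS*, 2013.

D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, and T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

L. Gąsieniec, B. Smith, and S. Wild. Towards the 5/6-density conjecture of pinwheel scheduling. In *Proceedings of ALENEX*, 2022.

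F. Glover and R. E. Woolsey. Aggregating diophantine equations. *Zeitschrift für Operations Research*, 16:1–10, 1972.

M. X. Goemans and T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *Journal of the ACM*, 67(6), 2020.

H.-M. Ho and J. Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. In *Proceedings of FoSSaCS*, 2015.

R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. The pinwheel: a real-time scheduling problem. In *Proceedings of HICSS*, 1989.

R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

T. Koana and S. Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.

F. Lagos, N. Boland, and M. Savelsbergh. The continuous-time inventory-routing problem. *Transportation Science*, 54(2):375–399, 2020.

F. Lagos, N. Boland, and M. Savelsbergh. Dynamic discretization discovery for solving the continuous time inventory routing problem with out-and-back routes. *Computers & Operations Research*, 141, 2022.

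H. W. Lenstra. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

D. Nguyen and I. Pak. Short Presburger arithmetic is hard. In *Proceedings of FOCS*, 2017.

W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

## Appendix A - Mathematical Proofs

**Proof of Proposition 1.** Change the unit of time so that $H$, $\tau_i$, $Q/u_i$, $C_i/u_i$ and $I_i^0/u_i$ are integers. The *run-out time* of a customer is its initial inventory plus its deliveries so far, divided by its usage rate. For a visit to $i$, let $a$ and $d$ be the arrival and departure times, and let $r^-$ and $r$ be the run-out times before and after the visit. A feasible plan satisfies
$$\tau_i\le a\le d\le H-\tau_i,\qquad a\le r^-\le r\le r^-+Q/u_i,\qquad r\le d+C_i/u_i .$$
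In addition:

- each final run-out time is at least $H$;
- consecutive visits by one vehicle, to $i$ and $i'$, are at least $\tau_i+\tau_{i'}$ apart; and
- each visit to $i$ starts strictly after the previous one ends.

These conditions are also sufficient. They imply $d\le r$. The vehicle can therefore raise the run-out time to $\min\{r,\text{current time}+C_i/u_i\}$ on arrival, at intervals of $C_i/u_i$, and on departure.

For fixed sequences of visits, the conditions are difference constraints with integer constants. There are at most $mH/2$ visits, so the constraint graph has at most $V=2mH+1$ nodes. If the system is solvable, no cycle is negative and no zero cycle contains a strict inequality. Tightening each strict inequality by $1/V$ then creates no negative simple cycle. Hence there is a solution in multiples of $1/V$.

We can now guess the visits in order of arrival. We store only the cost so far, the return time of each vehicle, and the last departure and run-out time of each customer. This takes polynomial space, and Savitch's theorem gives the first claim. For fixed $n$ and $m$ and integer data, the scaling factor $\prod_iu_i$ and the number of possible stored time vectors are pseudo-polynomial. A shortest path computation over these vectors gives the second claim. □

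**Proof of Proposition 2.** We adapt the argument of Baruah et al. (1990). For $k\le\eta_i$, the $k$th trip to $i$ must arrive by time $(I_i^0+(k-1)Q)/u_i$. Conversely, $\eta_i$ trips that meet these deadlines suffice. Deliver full loads, except that the last load brings the total supply to exactly $Hu_i\le C_i$. Removing waiting and further trips only makes arrivals earlier.

Regard the $k$th trip to $i$ as a job of length $2\tau_i$ with due date $d_{ik}=\tau_i+(I_i^0+(k-1)Q)/u_i$. The instance is feasible exactly when $\sum_i2\tau_i\eta_i\le H$ and these jobs can all be completed on time. The minimum cost is then $\sum_i2c_i\eta_i$.

The jobs cannot all be completed on time if and only if there are a non-empty set $S$ of customers and integers $1\le k_i\le\eta_i$, for $i\in S$, such that
$$d_{ik_i}<\sum_{i'\in S}2\tau_{i'}k_{i'}\qquad\text{for all } i\in S.$$
Indeed, if such integers exist, the last to finish among the jobs $(i,k)$ with $i\in S$ and $k\le k_i$ is late. If the earliest-due-date order has a late job, the jobs up to that one supply such integers. This leaves fewer than $2^n$ integer programs with at most $n$ variables each. Such programs are solvable in polynomial time for fixed $n$ (Lenstra 1983). □

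**Proof of Proposition 3.** *A threshold network.* Take a deterministic polynomial-space Turing machine and an input. Modify the machine so that it loops instead of rejecting. Write its configurations as cyclic words of length at least three, with the state attached to the scanned symbol. The next symbol of a cell is then a function $\rho$ of the triple of symbols centered at that cell. Leave $\rho$ undefined on triples that contain the accepting state.

Form a digraph whose vertices $(i,\omega,\pi)$ consist of a cell, a triple and a bit. There is an arc from $(i',\omega',\pi)$ to $(i,\omega,1-\pi)$ if $i'\in\{i-1,i,i+1\}$ and $\rho(\omega')$ is the symbol that $\omega$ assigns to cell $i'$. There are no loops. Let $S_0$ list the triples of the initial configuration, with bit 0. Let $S_{s+1}$ consist of the vertices with three in-neighbors in $S_s$.

By induction, $S_s$ contains at most one vertex per cell. No vertex therefore has more than three in-neighbors in $S_s$. Until acceptance, $S_s$ lists the triples of the $s$th configuration. After acceptance some cell has no vertex, and this gap spreads to both neighbors at every step. Thus some $S_s$ is empty if and only if the machine accepts.

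*A pulse process.* Number the vertices $1,\dots,\nu$. Let $\beta=3\nu^2+1$ and $p_v=v+\beta v^2+\beta^2v^3$. A sum $p_u+p_v+p_w$ determines the first three power sums of $u,v,w$, and hence determines the multiset $\{u,v,w\}$. The same follows for sums of two terms. Let
$$\Pi=3p_\nu,\qquad D=\{\Pi+p_v-p_u:(u,v)\text{ is an arc}\}.$$
Since there are no loops, distinct arcs give distinct elements of $D$.

Initially, send three pulses to each time $p_v$ with $v\in S_0$. A time $t$ *fires* if it receives three pulses, and it then sends one pulse to $t+d$ for every $d\in D$. We claim that no time receives more than three pulses, and that the firing times are exactly $s\Pi+p_v$ with $v\in S_s$.

We use induction on $s$. A firing at $s\Pi+p_w$ and an arc $(u,v)$ produce a pulse at $(s+1)\Pi+q$, where $q=p_w+p_v-p_u\in(-p_\nu,2p_\nu)$. Pulses for different $s$ therefore fall in disjoint intervals. There are two cases.

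- Suppose $q=p_x$ for a vertex $x$. Then $\{w,v\}=\{x,u\}$. As $u\ne v$, we get $v=x$ and $w=u$. So this time receives one pulse for each in-neighbor of $x$ in $S_s$.
- Otherwise $u\notin\{w,v\}$. Any other representation $q=p_{w'}+p_{v'}-p_{u'}$ gives $\{w,v,u'\}=\{w',v',u\}$. Hence $u'=u$ and $\{w',v'\}=\{w,v\}$. So this time receives at most two pulses.

This proves the claim. The machine accepts if and only if there are finitely many firings.

*The integer map.* Let $k=1+\max D$, so that $k>p_\nu$, and define
$$\mu=10^k,\qquad \gamma=\sum_{d\in D}10^{k-1-d},\qquad h=3\cdot10^{k-1}-\gamma,\qquad w^*=3\sum_{v\in S_0}10^{k-1-p_v}.$$
These numbers have polynomially many digits. The last digit of $\gamma$ is 1, so $\gcd(h,10)=1$. Also $\frac{26}{9}10^{k-1}<h<3\cdot10^{k-1}$ and $w^*<h$.

We claim that the $k$ digits of $\Phi^t(w^*)$, read from the left, count the pulses sent so far to times $t,\dots,t+k-1$, except that the first digit is cleared if $t$ fires. This holds for $t=0$. Given the claim for $t$, the digits of $Z=10\,\Phi^t(w^*)\bmod\mu$ count the pulses for times $t+1,\dots,t+k$. All of them are at most 3.

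If the leading digit of $Z$ is at most 2, then $Z<\frac73 10^{k-1}<h$, and reduction modulo $h$ changes nothing. If it is 3, then $h<Z<2h$, so $Z\bmod h=Z-3\cdot10^{k-1}+\gamma$. This clears the leading digit and adds one pulse at each delay in $D$. No carry occurs, since no time receives more than three pulses.

The claim follows by induction. The orbit therefore reaches 0 exactly when there are finitely many firings. □

**Proof of Theorem 2.** Membership follows from Proposition 1. We prove hardness.

*A register machine.* Fix a polynomial-space Turing machine for a PSPACE-complete language. The usual simulation (Minsky 1967) stores the two halves of the tape as integers and uses a third counter as scratch space. It takes at most exponentially many steps.

Represent each counter as the difference of two registers that only increase. After a zero test, increment both registers of the tested counter. This gives a fixed finite control with six registers. In each step it sees the relative order of the registers, including ties, and it either stops or increments exactly one register. On rejection it stops. On acceptance it goes on forever, always incrementing a smallest register.

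Write $p_k(s)$ for the value of register $k$ after $s$ steps. From the input we compute $p(0)\ge0$ and a number $S$ such that the decision is reached in fewer than $S$ steps. Set
$$p^*=\max_kp_k(0)+S,\qquad K=6p^*-\sum_kp_k(0),\qquad B=p^*+2,\qquad T=(2K+2)B-p^*-1.$$
Since $K\ge S$, the machine makes $K$ steps if and only if it accepts. In that case all registers equal $p^*$ after these steps.

*An automaton.* Register $k$ is assigned two item types $a_k$ and $a_k'$, called *timers*. A fixed deterministic automaton reads, bin by bin, the set of timers that appear. It ignores empty sets. It requires the other sets to form consecutive *rounds*, numbered from 0, in each of which every timer appears exactly once.

In round $2s$, it requires $a_k$ and $a_k'$ to appear together for every $k$. It interprets an earlier appearance as a larger register and executes one step of the control, which must not stop. If that step increments register $k$, it requires $a_k$ to appear strictly before $a_k'$ in round $2s+1$.

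The state also records the parity of each timer's count, and all parities are even in the initial state $q_0$. A pair of states $(q,q')$ thus determines the set of timers whose parity differs. Call the pair *forbidden* if reading this set does not take the automaton from $q$ to $q'$. No pair $(q,q)$ is forbidden.

*The BPD instance.* Besides the timers, we use two types $\bar a$ and $\hat a$ for each timer $a$, a type for each state $q$, a type $qq'$ for each forbidden pair, and a type $E$. The number of types is constant. Write $\xi_q=N_q-t+[q=q_0]$, where brackets denote an indicator. Consider the equations
$$\sum_q\xi_q+N_E=1,\tag{4}$$
$$N_{qq'}=t+N_q-N_{q'},\tag{5}$$
$$N_a+N_{\bar a}=t,\tag{6}$$
$$N_a=2N_{\hat a}+\sum_{q:\ a\text{ is odd in }q}\xi_q+N_E.\tag{7}$$
They are homogeneous in $(N,t)$. Orient (5) and (7) so that $N_{qq'}$ and $N_{\hat a}$ have positive coefficients. Adding them to large multiples of (4) and (6) gives an equation of the positive form that Lemma 2 requires. Apply that lemma with $U=T+1$ to obtain the sizes.

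The due dates are as follows, with $\phi=[q=q_0]-[q'=q_0]$.

| Type | $R_it-b_i$ | $\eta_i$ |
|---|---|---|
| $a\in\{a_k,a_k'\}$ | $(t+1+p_k(0))/B-1$ | $2K+1$ |
| $\bar a$ | $t-(t+p^*)/B$ | $T-2K-1$ |
| $\hat a$ | $(t+1)/(2B)-1$ | $K$ |
| $q$ | $t-[q=q_0]$ | $T-[q=q_0]$ |
| $qq'$ | $t-\phi-2+(t+1)/T$ | $T-\phi$ |
| $E$ | $(t+1)/T-1$ | $1$ |

The vector $(\eta,T)$ satisfies (4)–(7), so $\ell\cdot\eta=TL$. In the associated CIRP-OB instance, give the timers capacity $1+\epsilon$ and the other item types capacity 4. Note that $\epsilon\le1/(2B)$ and $\epsilon\le1/(2T)$.

*A feasible plan implies acceptance.* By Lemma 1(a), a feasible plan gives a packing. By Lemma 2, this packing satisfies (4)–(7) for every $t$. By (6), each timer appears at most once per bin.

The due dates give $\xi\ge0$. While $N_E=0$, the vector $\xi$ is therefore the indicator of a state $q_t$, whose parities are correct by (7). By (5), a move from $q$ to $q'$ along a forbidden pair would decrease $N_{qq'}$. So the automaton has a run on the bins before the one containing $E$.

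Once $N_E=1$, we have $\xi=0$ and all timer counts are odd. They can no longer change, so they equal $2K+1$. Each count was at least $2K$ one bin earlier. Hence the automaton has checked rounds $0,\dots,2K-1$ in full.

For $0\le r\le2K$, let $v_a(r)$ be the bin of the $(r+1)$th visit to timer $a$. Define its *advance* as $\alpha_a(r)=(r+1)B-v_a(r)$. For a timer of register $k$, the due date at $t=B-p_k(0)$ gives $\alpha_a(0)\ge p_k(0)$.

A timer's full tank lasts $(1+\epsilon)BP\le BP+P/2$. Visits in bins $v<v'$ are at least $(v'-v)P-L$ apart, and $L<P/2$. Thus $v_a(r+1)-v_a(r)\le B$, which says that $\alpha_a$ is non-decreasing. The same argument at the end of the horizon gives $T+1-v_a(2K)\le B$, that is, $\alpha_a(2K)\le p^*$.

Put $d_k(s)=\alpha_{a_k}(2s)$. For $s<K$, this also equals $\alpha_{a_k'}(2s)$. If the step executed in round $2s$ increments register $k$, then
$$d_k(s+1)\ \ge\ \alpha_{a_k}(2s+1)\ >\ \alpha_{a_k'}(2s+1)\ \ge\ d_k(s).$$
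So $\sum_kd_k$ grows by at least one in each of $K$ steps. It starts at no less than $\sum_kp_k(0)$ and ends at no more than $6p^*$. By the definition of $K$, equality holds throughout. Thus $d(0)=p(0)$, and each step adds exactly one to the chosen entry of $d$ and nothing to the others. The automaton sees the order of the entries of $d(s)$, so $d(s)=p(s)$ by induction. The machine makes $K$ steps and therefore accepts.

*Acceptance implies a feasible plan.* For $0\le r\le2K$, visit the timers in bins
$$v_{a_k}(r)=(r+1)B-p_k(\lceil r/2\rceil),\qquad v_{a_k'}(r)=(r+1)B-p_k(\lfloor r/2\rfloor).$$
Since $B>p^*$, the rounds do not overlap. They end before bin $T$, and the automaton has a run on them. For $t<T$, define the remaining counts from this run and (4)–(7), with $N_E=0$. Let $N(T)=\eta$. No count decreases, because no forbidden pair is used and $\xi$ becomes zero in the last bin. For a timer of register $k$,
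$$\left\lfloor\frac{t+p_k(0)}{B}\right\rfloor\le N_a(t)\le\left\lfloor\frac{t+p^*}{B}\right\rfloor,\qquad N_{\hat a}(t)=\left\lfloor\frac{N_a(t)}2\right\rfloor.$$
These relations give the due dates of $a$, $\bar a$ and $\hat a$. Those of the other types follow from $\xi\ge0$ and $N_{qq'}=t-\phi+\xi_q-\xi_{q'}$. We thus have a packing, which we schedule as in Lemma 1(b).

Customers other than timers receive full loads. For a type $qq'$ and $t\ge1$, the slack is at most $3-2/T$ and the rate is $1+1/T$, so the inventory is at most $4-1/T+\epsilon\le4$. Every other such type has slack at most 2 and rate at most 1, so its inventory also stays below 4.

A timer visited in bin $v$ receives $(v-v^-)/B\le1$. Here $v^-$ is the bin of its previous visit, or $-p_k(0)$ for the first visit. Its run-out time moves from $(v^--1+B+\epsilon B)P$ to $(v-1+B+\epsilon B)P$. Its inventory is therefore at most $1+\epsilon$. Since $\epsilon BP\ge L$, it is supplied through bin $v+B$, and hence until its next visit. The last visit has $v-1+B=T$, so the timer is supplied until time $H$. The plan is feasible. □
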